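\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algorithm}[lemma]{Algorithm}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\WW{\mathbb{W}}
\def\VV{\mathbb{V}}
\def\Sys{\mathcal{S}}
\def\wh{\widehat}

\title[Model reduction with uniform exponential decay]{Structure-preserving reduction of exponentially stable\\ passive linear systems with uniform decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Galerkin projection of a port-Hamiltonian system preserves passivity, but it can destroy exponential stability. For pipe networks with friction in every pipe, this is prevented by compatibility conditions on the trial space. We give a construction that needs no such conditions. It applies to every exponentially stable passive linear system on a Hilbert space with finitely many ports and no feedthrough, including systems with localized or boundary damping. From any $n$-dimensional space of admissible states we obtain a port-Hamiltonian model of order $2n$ whose energy decays like $2e^{-t/(4\tau)}$, where $\tau$ is any number larger than the mean lifetime of the energy in the full system. The model keeps the conservation laws and the moments whose generating vectors lie in the trial space, and it satisfies an error estimate that is uniform in time. It can be computed from a semidefinite program of reduced size. If the energy of the full system decays like $Me^{-\gamma t}$, then any fixed fraction below one of the rate $\gamma$ is recovered at order $O(n(1+\log M))$. Among models that extend the Galerkin model, the factor two and the logarithm are both necessary in general.
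\end{abstract}

\maketitle

\begin{quote}
\noindent{\small {\bf Keywords:} port-Hamiltonian systems, structure-preserving model reduction, uniform exponential stability, boundary damping, Lyapunov operators}

\noindent{\small {\bf AMS-classification:} 35L50, 47D06, 65M60, 93B11, 93D23}
\end{quote}

\section{Introduction}

We consider the approximation of a passive linear evolution equation by a small port-Hamiltonian system that loses its energy about as fast as the original one. The decay estimate for the small system should not depend on the trial space from which it is built. Conservation laws and interpolation conditions should be kept as well.

For pressure waves in pipe networks, this problem was studied by Egger, Kugler, Liljegren-Sailer, Marheineke, and Mehrmann \cite{EKLMM}. They enlarge a Krylov space until it satisfies three compatibility conditions, and they deduce from \cite{EK} that the Galerkin projection then decays uniformly. Related results are available for semilinear friction \cite{EKL} and for wave equations on Hilbert complexes \cite{EKuL}. In all of these works the damping acts everywhere. The discussion at the end of \cite{EKLMM} notes that the modification of the trial space depends on the problem, and it names other wave phenomena and nonlinear terms as open directions.

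When the damping is localized or acts at the boundary, standard discretizations are known to lose uniform decay \cite{BIW}. Known remedies include special elements \cite{BIW}, numerical viscosity tied to a mesh size \cite{EZ,RTT,TZ}, and modal bases; see \cite{LLZ} for a recent contribution. They do not cover arbitrary Krylov or snapshot spaces. For such spaces one can project in the inner product of a Lyapunov function \cite{CLE,Fabiano,KBAW,Prajna,Pulch}. This preserves stability, but in general it gives up the physical energy and passivity. For strictly passive systems one inner product can serve both purposes \cite{BGV}. Conservation of mass rules this out; see Remark~\ref{rem:two}.

In this paper we show that one construction works for all exponentially stable passive linear systems with finitely many ports and no feedthrough. We take two copies of the trial space. The first carries a Lyapunov function, the second carries the rest of the physical energy, and the dissipation of the first copy drives the second. The resulting model is port-Hamiltonian, and for zero input its energy satisfies
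\begin{align*}
\wh E(t)\le 2e^{-t/(4\tau)}\wh E(0).
\end{align*}
Here $\tau$ is any number larger than $\sup\int_0^\infty E(t)\,dt/E(0)$, where the supremum is taken over the free solutions of the full system. The constants $2$ and $4$ depend neither on the system nor on the trial space, which may be any finite dimensional space of states on which the equations make sense. With more copies we come arbitrarily close to the decay rate of the full system. The precise statements are Theorems~\ref{thm:main} and \ref{thm:rate}. Theorem~\ref{thm:lower} gives the corresponding lower bounds for the order.

Several ingredients are classical. The first copy is the Lyapunov-weighted projection mentioned above. The division of the energy is the dilation of a positive contraction to a projection \cite{Halmos}, and the coupling has the form of an upwind flux. We also use Finsler's lemma, parallel sums \cite{AD}, and the standard Lyapunov operators of \cite{Datko} and \cite[Prop.~3.7]{MR}. To our knowledge, their combination into a passive cascade and the resulting bounds are new.

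\medskip

The paper is organized as follows. Section~\ref{sec:model} describes the setting and the approach. Part~I contains the construction, its analysis, and an extension to monotone Lipschitz friction. Part~II compares the result with Galerkin projection by means of explicit examples and proves the lower bounds.

\section{Model problem and outline of the approach}\label{sec:model}

\subsection{Model problem}

On every edge $e$ of a finite directed graph, the pressure $p$ and the mass flux $q$ satisfy
\begin{align}\label{eq:pipe}
a^e\partial_tp^e+\partial_\xi q^e=0,\qquad b^e\partial_tq^e+\partial_\xi p^e+d^eq^e=0.
\end{align}
Here $a^e,b^e$ are positive constants and $d^e\ge0$ is a bounded function, which may vanish. At inner vertices, $p$ is continuous and the fluxes balance. At a boundary vertex $v$, let $q_v$ denote the flux out of the network. Such a vertex is either a port, with input $u_v=p(v)$ and output $y_v=-q_v$, or an absorbing end, with $p(v)=\kappa_vq_v$ and $\kappa_v>0$. The case of constants $d^e>0$ without absorbing ends is the one treated in \cite{EKLMM}.

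\subsection{General setting}

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$, and energy $E=\frac12\|x\|^2$. In order to treat boundary and distributed inputs together, we describe a system by a linear subspace $\Sys\subset H\times H\times\RR^m$, where $m\ge0$. Its elements $(x,f,u)$ consist of a state, its time derivative, and an input. The first components form the space $Z\subset H$ of \emph{admissible states}, and the output is given by a linear map $C:Z\to\RR^m$. A solution with continuous input $u$ is a function $x\in C^1([0,\infty);H)$ with
\begin{align}\label{eq:sys}
(x(t),\dot x(t),u(t))\in\Sys,\qquad y(t)=Cx(t).
\end{align}
We assume throughout that
\begin{itemize}\itemsep1ex
\item[(S1)] $(f,x)\le u^\top Cx$ for all $(x,f,u)\in\Sys$;
\item[(S2)] the set $\{(x,f):(x,f,0)\in\Sys\}$ is the graph of the generator $A$ of a strongly continuous semigroup $T(t)$, and every $u\in\RR^m$ occurs in some element of $\Sys$;
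\item[(S3)] the \emph{mean lifetime} $\displaystyle\tau_*=\sup_{\|x\|=1}\int_0^\infty\|T(t)x\|^2\,dt$ is finite.
\end{itemize}
By (S1), the operators $T(t)$ are contractions. Condition (S3) is equivalent to exponential stability \cite{Datko}.

\begin{remark}[Examples]
For the network, $H$ consists of the pairs $x=(p,q)$ of $L^2$ functions, with $\|x\|^2=\sum_e\int_e a^e|p^e|^2+b^e|q^e|^2$. The space $Z$ consists of the edgewise $H^1$ pairs that satisfy the conditions at inner vertices and absorbing ends. Then (S1) follows by integration by parts, and (S2) from the Lax--Milgram and Lumer--Phillips theorems.

The setting also contains every system $\dot x=Ax+Bu$, $y=B^*x$ for which $B$ is bounded and $A$ generates an exponentially stable contraction semigroup. This covers the full order model of \cite{EKLMM}, restricted to the states that satisfy its constraint. It also covers damped acoustic, electromagnetic, and elastic waves in any situation where exponential decay holds; see \cite{AK,BLR,Komornik} for sufficient conditions.
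\end{remark}

\subsection{Basic properties}

We number the properties to be preserved as in \cite{EKLMM}.

\medskip
{\bf (P1) Conservation laws.} We call $o\in Z$ a \emph{lossless equilibrium} if $(o,0,u_o)\in\Sys$ for some $u_o$ and $Co=0$. Applying (S1) to $(x,f,u)+s(o,0,u_o)$ for all $s\in\RR$ gives $(f,o)=u_o^\top Cx$. Hence
\begin{align}\label{eq:mass}
\frac{d}{dt}(x,o)=u_o^\top y.
\end{align}
For a network without absorbing ends and $o=(1,0)$, this is conservation of mass.

\medskip
{\bf (P2) Passivity,} that is, $\dot E\le u^\top y$. For a reduced model we ask for the port-Hamiltonian form $\dot z=\wh Az+\wh Bu$, $\wh y=\wh B^*z$, with $\wh A$ dissipative in the energy inner product.

\medskip
{\bf (P3) Exponential stability,} that is, $E(t)\le Me^{-\gamma t}E(0)$ for $u\equiv0$. Note that then $\tau_*\le(1+\log M)/\gamma$.

\medskip
{\bf (P4) A unique steady state} for every constant input.

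\medskip
We also want to match moments. Let $s_0\ge0$ and $u\in\RR^m$. There is exactly one $r_0$ with $(r_0,s_0r_0,u)\in\Sys$, namely $r_0=x+(s_0-A)^{-1}(f-s_0x)$ for any $(x,f,u)\in\Sys$. The \emph{Krylov vectors} are $r_l=(s_0-A)^{-l}r_0$, and the \emph{moments} at $s_0$ in the direction $u$ are the outputs $Cr_l$.

\begin{remark}\label{rem:two}
A change of the inner product alone cannot give all of these properties. Consider a finite dimensional system $\dot x=Ax+Bu$, $y=Cx$ with a lossless equilibrium $o\ne0$. If it is passive with storage function $\frac12(Xx,x)$, then $XB=C^*$, and therefore
\begin{align*}
(Ao,Xo)=(Ao+Bu_o,Xo)-u_o^\top Co=0.
\end{align*}
Thus no quadratic storage function is a strict Lyapunov function. The reduced model has to inherit two different quadratic forms at once.
\end{remark}

\subsection{Outline of the approach}

Let us describe the reduced model for a system $\dot x=Ax+Bu$, $y=B^\top x$ with the Euclidean inner product. Let the columns of $V$ be an orthonormal basis of the trial space. Choose a symmetric matrix $K$ with $0<K<I$ and $A^\top K+KA\le-I/\tau$, and set $A_K=V^\top KAV$. The reduced model is
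\begin{align}\label{eq:matrix}
\begin{bmatrix}V^\top KV&0\\0&I-V^\top KV\end{bmatrix}\dot z
=\begin{bmatrix}A_K&0\\-A_K-A_K^\top&V^\top AV+A_K^\top\end{bmatrix}z
+\begin{bmatrix}V^\top KB\\V^\top(I-K)B\end{bmatrix}u,
\end{align}
and its output matrix is the transpose of its input matrix. If we insert $z_1=z_2$ and add the two rows, we recover the Galerkin model. The first row is autonomous for $u=0$ and damps $z_1$. The total energy damps $z_1-z_2$. Together these two effects control the whole state.

\section*{Part I: Model reduction}

From now on, $\WW\subset Z$ is an arbitrary subspace of finite dimension $n$, and $\Sys_\WW$ is the set of all $(x,f,u)\in\Sys$ with $x\in\WW$.

\section{Structure preserving model reduction}\label{sec:cascade}

\subsection{Projected forms}

We first separate the input from the state. Let $U_0$ be the space of all $u_0\in\RR^m$ for which $(0,f,u_0)\in\Sys$ for some $f$. By (S2) this $f$ is unique, and we denote it by $B_0u_0$. For every $x\in\WW$ there is exactly one triple $(x,Fx,Gx)\in\Sys$ with $Gx\perp U_0$. The maps $B_0$, $F$, $G$ are linear, and
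\begin{align}\label{eq:SW}
\Sys_\WW=\{(x,\;Fx+B_0u_0,\;Gx+u_0):x\in\WW,\ u_0\in U_0\}.
\end{align}
The kernel of $G$ is $\WW\cap D(A)$, and $F=A$ there. For the network, $U_0=\{0\}$ and $Gx$ is the vector of port pressures. For a bounded input operator, $U_0=\RR^m$ and $G=0$.

Let $K$ be a bounded symmetric operator on $H$. A \emph{representation} of $K$ consists of a bilinear form $\alpha_K$ on $\WW$ and a linear map $C_K:\WW\to\RR^m$ such that
\begin{align}\label{eq:rep}
(f,Kw)=\alpha_K(x,w)+u^\top C_Kw\qquad\text{for all }(x,f,u)\in\Sys_\WW,\ w\in\WW.
\end{align}
Its \emph{dissipation form} is $\rho_K(x,w)=-\alpha_K(x,w)-\alpha_K(w,x)$. We write $\rho_K[w]=\rho_K(w,w)$.

\begin{lemma}[Representations]\label{lem:rep}
{\rm(i)} The identity has a representation with $C_I=C$ and $\rho_I\ge0$.

{\rm(ii)} Let $K$ and $P$ be bounded and symmetric, and let $2(Aw,Kw)+(Pw,w)<0$ for all nonzero $w\in\WW\cap D(A)$. Then $K$ has a representation with $\rho_K[w]\ge(Pw,w)$ for all $w\in\WW$.
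\end{lemma}
\begin{proof}
(i) Fix $w\in\WW$ and apply (S1) to the triples \eqref{eq:SW} with $x=w$. Since $u_0$ ranges over a linear space, we get $(B_0u_0,w)=u_0^\top Cw$. Hence $\alpha_I(x,w)=(Fx,w)-(Gx)^\top Cw$ satisfies \eqref{eq:rep}. Moreover, $\alpha_I(w,w)\le0$ by (S1).

(ii) For $c\in\RR$ we set
\begin{align}\label{eq:aK}
\alpha_K(x,w)=(Fx,Kw)-c\,(Gx)^\top Gw,\qquad C_Kw=B_0^*Kw+c\,Gw.
\end{align}
Since $B_0^*$ maps into $U_0$ and $G$ maps into $U_0^\perp$, the identity \eqref{eq:rep} follows from \eqref{eq:SW}. The quadratic form $2(Fw,Kw)+(Pw,w)$ is negative definite on the kernel of $G$. By compactness of the unit sphere of $\WW$, it is bounded above by $2c\,(Gw)^\top Gw$ on all of $\WW$ when $c$ is large; this is Finsler's lemma. For such $c$ we have $\rho_K[w]\ge(Pw,w)$.
\end{proof}

\subsection{The cascade}

Let $0=K_0\le K_1\le\dots\le K_k=I$ be bounded symmetric operators. We set $N_j=K_j-K_{j-1}$ and assume that $(N_jw,w)>0$ for $0\ne w\in\WW$. Let $(\alpha_j,C_j)$ be representations of the $K_j$ with dissipation forms $\rho_j\ge0$. For $j=0$ we take the zero representation, and for $j=k$ the one from Lemma~\ref{lem:rep}(i).

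The \emph{cascade with $k$ layers} has the state $z=(z_1,\dots,z_k)\in\WW^k$. It is defined by
\begin{align}
(N_j\dot z_j,w)&=(\alpha_j-\alpha_{j-1})(z_j,w)+\rho_{j-1}(z_{j-1}-z_j,w)+u^\top(C_j-C_{j-1})w,\label{eq:red}\\
\wh y&=\sum\nolimits_{j=1}^k(C_j-C_{j-1})z_j,\label{eq:out}
\end{align}
where \eqref{eq:red} is required for all $w\in\WW$ and $j=1,\dots,k$. Terms containing $\rho_0$ are zero. We equip $\WW^k$ with the inner product and norm
\begin{align*}
\langle z,z'\rangle=\sum\nolimits_j(N_jz_j,z_j'),\qquad |z|^2=\langle z,z\rangle,
\end{align*}
and we write \eqref{eq:red}--\eqref{eq:out} as $\dot z=\wh Az+\wh Bu$, $\wh y=\wh B^*z$. The reduced energy is $\wh E=\frac12|z|^2$. States are embedded and reconstructed by
\begin{align*}
\iota w=(w,\dots,w),\qquad \wh x=Rz=\sum\nolimits_jN_jz_j.
\end{align*}
Since $N_j\ge0$ and $\sum_jN_j=I$, the map $\iota$ is isometric and $R\iota w=w$. The Cauchy--Schwarz inequality gives $(Rz,v)\le|z|\,\|v\|$ for $v\in H$, and hence $\|Rz\|\le|z|$.

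\subsection{Properties of the reduced problem}

\begin{lemma}[Energy balance]\label{lem:energy}
The quantities $e_j=(N_jz_j,z_j)$ satisfy
\begin{align}\label{eq:ej}
\dot e_j=\rho_{j-1}[z_{j-1}]-\rho_j[z_j]-\rho_{j-1}[z_{j-1}-z_j]+2u^\top(C_j-C_{j-1})z_j.
\end{align}
Consequently the cascade is port-Hamiltonian, with
\begin{align}\label{eq:total}
\frac{d}{dt}|z|^2=-\rho_k[z_k]-\sum\nolimits_{j=1}^{k-1}\rho_j[z_j-z_{j+1}]+2u^\top\wh y.
\end{align}
\end{lemma}
\begin{proof}
We test \eqref{eq:red} with $w=2z_j$ and use $2\alpha_i(w,w)=-\rho_i[w]$. The terms with index $j-1$ add up to
\begin{align*}
\rho_{j-1}[z_j]+2\rho_{j-1}(z_{j-1}-z_j,z_j)=\rho_{j-1}[z_{j-1}]-\rho_{j-1}[z_{j-1}-z_j].
\end{align*}
This proves \eqref{eq:ej}. Summation over $j$ gives \eqref{eq:total}.
\end{proof}

\begin{lemma}[Consistency]\label{lem:cons}
Let $(x,f,u)\in\Sys_\WW$ and $g\in\WW$. Then $\wh B^*\iota x=Cx$ and
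\begin{align*}
\langle\wh A\iota x+\wh Bu,\iota g\rangle=(f,g),\qquad |\wh A\iota x+\wh Bu-\iota g|\le\|f-g\|.
\end{align*}
In particular, $\wh A\iota x+\wh Bu=\iota f$ whenever $f\in\WW$.
\end{lemma}
\begin{proof}
For $z=\iota x$ the sum in \eqref{eq:out} telescopes to $Cx$. The coupling term in \eqref{eq:red} vanishes, so by \eqref{eq:rep} the right hand side of \eqref{eq:red} equals $(f,N_jw)$. This shows that
\begin{align*}
\langle\wh A\iota x+\wh Bu,v\rangle=(f,Rv)\qquad\text{for all }v\in\WW^k.
\end{align*}
The choice $v=\iota g$ gives the asserted identity. We also have $\langle\iota g,v\rangle=(g,Rv)$. For $v=\wh A\iota x+\wh Bu-\iota g$ we therefore obtain $|v|^2=(f-g,Rv)\le\|f-g\|\,|v|$.
\end{proof}

\begin{lemma}[Conservation laws]\label{lem:mass}
If $\WW$ contains a lossless equilibrium $o$, then $\frac{d}{dt}(\wh x,o)=u_o^\top\wh y$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cons}, $\iota o$ is a lossless equilibrium of the cascade with input $u_o$. The cascade satisfies (S1) by Lemma~\ref{lem:energy}. Thus \eqref{eq:mass} applies to it, and $\langle z,\iota o\rangle=(\wh x,o)$.
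\end{proof}

The remaining properties follow once we have a decay estimate
\begin{align}\label{eq:decay}
|e^{t\wh A}z|^2\le\wh Me^{-\wh\gamma t}|z|^2,\qquad z\in\WW^k,\ t\ge0,
\end{align}
with $\wh\gamma>0$. Such estimates are proved in the next section.

\begin{lemma}[Steady states, moments, and error]\label{lem:approx}
Let \eqref{eq:decay} hold.

{\rm(i)} The cascade has a unique steady state for every constant input.

{\rm(ii)} If the Krylov vectors $r_0,\dots,r_{L-1}$ lie in $\WW$, then the first $L$ moments of the cascade at $s_0$ in the direction $u$ are $Cr_0,\dots,Cr_{L-1}$.

{\rm(iii)} Let $x$ solve \eqref{eq:sys}. Let $z$ solve \eqref{eq:red} with the same input and with $z(0)=\iota\Pi x(0)$, where $\Pi$ is the orthogonal projection onto $\WW$. Let $w\in C^1([0,\infty);\WW)$ be such that $\eta=x-w$ takes values in $D(A)$. Then
\begin{align*}
\sup_{t\ge0}\|x-\wh x\|\le\big(1+\wh M^{1/2}\big)\sup_{t\ge0}\|\eta\|+\frac{2\wh M^{1/2}}{\wh\gamma}\sup_{t\ge0}\|\dot\eta-A\eta\|.
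\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:decay}, the operator $s_0-\wh A$ is invertible for $s_0\ge0$. This gives (i).

For (ii), we apply Lemma~\ref{lem:cons} to the triples $(r_0,s_0r_0,u)$ and $(r_l,s_0r_l-r_{l-1},0)$. We obtain $(s_0-\wh A)\iota r_0=\wh Bu$ and $(s_0-\wh A)\iota r_l=\iota r_{l-1}$. Hence the $\iota r_l$ are the Krylov vectors of the cascade, and their outputs are $Cr_l$.

For (iii), note that $(w,\dot x-A\eta,u)\in\Sys_\WW$. The function $\zeta=z-\iota w$ solves
\begin{align*}
\dot\zeta=\wh A\zeta+(\wh A\iota w+\wh Bu-\iota\dot w),\qquad|\zeta(0)|=\|\Pi\eta(0)\|\le\|\eta(0)\|.
\end{align*}
By Lemma~\ref{lem:cons}, the term in parentheses has norm at most $\|\dot\eta-A\eta\|$. The assertion follows from the variation of constants formula and $x-\wh x=\eta-R\zeta$.
\end{proof}

For the network, the condition $\eta\in D(A)$ means that $w$ has the correct pressure at the ports.

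\section{Uniform exponential stability}

\subsection{Two layers}

\begin{lemma}[Decay for two layers]\label{lem:two}
Let $k=2$ and $\rho_1[w]\ge\|w\|^2/\tau$ for all $w\in\WW$. Then for $u\equiv0$,
\begin{align}\label{eq:two}
\int_0^\infty|z(t)|^2\,dt\le4\tau\,|z(0)|^2\qquad\text{and}\qquad|z(t)|^2\le2e^{-t/(4\tau)}|z(0)|^2.
\end{align}
\end{lemma}
\begin{proof}
From \eqref{eq:ej} and \eqref{eq:total} we get
\begin{align}\label{eq:pair}
\dot e_1\le-\frac1\tau\|z_1\|^2,\qquad\frac{d}{dt}|z|^2\le-\frac1\tau\|z_1-z_2\|^2.
\end{align}
Since $N_1,N_2\ge0$ and $N_1+N_2=I$, we have
\begin{align}\label{eq:control}
|z|^2\le(N_1z_1,z_1)+2(N_2z_1,z_1)+2(N_2(z_1-z_2),z_1-z_2)\le2\|z_1\|^2+2\|z_1-z_2\|^2.
\end{align}
The function $\mathcal L=2\tau(e_1+|z|^2)$ therefore satisfies
\begin{align*}
2\tau|z|^2\le\mathcal L\le4\tau|z|^2,\qquad\dot{\mathcal L}\le-|z|^2\le-\mathcal L/(4\tau).
\end{align*}
Both estimates follow by integration.
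\end{proof}

\begin{lemma}[Choice of the first layer]\label{lem:K}
For every $\tau>\tau_*$ there is a cascade with two layers that satisfies the assumption of Lemma~\ref{lem:two}.
\end{lemma}
\begin{proof}
Define $Q$ by $(Qx,w)=\int_0^\infty(T(t)x,T(t)w)\,dt$. Then $0<(Qx,x)\le\tau_*\|x\|^2$ for $x\ne0$. Differentiating $(QT(t)x,T(t)x)$ at $t=0$ gives $2(Ax,Qx)=-\|x\|^2$ for $x\in D(A)$. Choose $\tau_1\in(\tau_*,\tau)$ and set $K_1=Q/\tau_1$. Then $K_1$ and $I-K_1$ are positive definite, and Lemma~\ref{lem:rep}(ii) applies with $P=I/\tau$.
\end{proof}

\subsection{Recovering the decay rate}

When $M$ is large, the rate $1/(4\tau)$ can be much smaller than the rate $\gamma$ in (P3). We recover $\gamma$ by passing from a Lyapunov operator to the identity in many small steps.

\begin{lemma}[Decay for many layers]\label{lem:many}
Let $\|T(t)\|^2\le Me^{-\gamma t}$ for $t\ge0$, where $M\ge1$ and $\gamma>0$, and let $0<\varepsilon\le\frac12$. Then there is a cascade with $k\le3+\varepsilon^{-1}\log(M/\varepsilon^3)$ layers that satisfies \eqref{eq:decay} with $\wh M=2M/\varepsilon^5$ and $\wh\gamma=(1-\varepsilon)^4\gamma$.
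\end{lemma}
\begin{proof}
\emph{Step 1: the operators.} Set $\theta=1-\varepsilon$ and
\begin{align*}
Y=I+\theta\gamma\int_0^\infty e^{\theta\gamma t}\,T(t)^*T(t)\,dt.
\end{align*}
Then $I\le Y\le(1+\theta M/\varepsilon)I\le(M/\varepsilon)I$. For $x\in D(A)$, differentiation along $T(t)x$ gives
\begin{align*}
2(Ax,Yx)=2(Ax,x)-\theta\gamma(Yx,x)\le-\theta\gamma(Yx,x).
\end{align*}
By integration and density, $T(t)^*YT(t)\le e^{-\theta\gamma t}Y$.

Let $s_j=\theta^{1-j}\varepsilon^2/M$, and let $k$ be the smallest integer with $s_{k-1}\ge1/\varepsilon$. Then $k\ge3$, and $s_{k-2}<1/\varepsilon$ means that
\begin{align}\label{eq:k}
\theta^{3-k}<M/\varepsilon^3.
\end{align}
Since $-\log\theta\ge\varepsilon$, this gives the bound for $k$. For $1\le j\le k-1$ we define
\begin{align*}
K_j=s_jY(I+s_jY)^{-1},\qquad D_j=K_j(I-K_j)=s_jY(I+s_jY)^{-2}.
\end{align*}
The operators $D_j$ and $N_1,\dots,N_k$ are positive definite functions of $Y$.

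\emph{Step 2: dissipation in each layer.} We use the formula for the parallel sum,
\begin{align*}
(K_jx,x)=\min\{\|x'\|^2+s_j(Yx'',x''):x'+x''=x\}.
\end{align*}
The minimum is attained at $x''=(I+s_jY)^{-1}x$, where $s_j(Yx'',x'')=(D_jx,x)$. Applying $T(t)$ to this optimal splitting gives a splitting of $T(t)x$. Hence
\begin{align*}
(K_jT(t)x,T(t)x)\le\|x'\|^2+e^{-\theta\gamma t}(D_jx,x),
\end{align*}
with equality at $t=0$. It follows that $2(Ax,K_jx)\le-\theta\gamma(D_jx,x)$ for $x\in D(A)$. Lemma~\ref{lem:rep}(ii) now provides representations with $\rho_j[w]\ge\theta^2\gamma(D_jw,w)$.

From $s_1Y\le\varepsilon I$, $s_{k-1}Y\ge I/\varepsilon$, and $1/(1+\varepsilon)\ge\theta$, we get $D_1\ge\theta N_1$ and $D_{k-1}\ge\theta N_k$. For $2\le j\le k-1$ we have $s_{j-1}=\theta s_j$, and thus
\begin{align*}
N_j=\varepsilon s_jY(I+s_jY)^{-1}(I+\theta s_jY)^{-1}\le(\varepsilon/\theta)D_j.
\end{align*}
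Altogether,
\begin{align}\label{eq:layers}
\rho_1[z_1]\ge\theta^3\gamma e_1,\qquad\varepsilon\rho_j[z_j]\ge\theta^3\gamma e_j\quad(2\le j\le k-1),\qquad\rho_{k-1}[z_k]\ge\theta^3\gamma e_k.
\end{align}

\emph{Step 3: the Lyapunov function.} Let $\mathcal L=\sum_j\omega_je_j$ with the decreasing weights
\begin{align*}
\omega_1=1,\qquad\omega_j=\varepsilon\theta^{j-2}\quad(2\le j\le k-1),\qquad\omega_k=\varepsilon\theta\,\omega_{k-1}.
\end{align*}
For $u\equiv0$, we sum \eqref{eq:ej} with these weights and drop some nonpositive terms. This yields
\begin{align*}
\dot{\mathcal L}\le-\sum\nolimits_{j=1}^{k-1}(\omega_j-\omega_{j+1})\rho_j[z_j]-\omega_k\,\rho_{k-1}[z_{k-1}-z_k].
\end{align*}
Young's inequality gives $\rho_{k-1}[z_{k-1}-z_k]\ge\theta\rho_{k-1}[z_k]-(\theta/\varepsilon)\rho_{k-1}[z_{k-1}]$. Moreover, $\omega_{k-1}-\omega_k-(\theta/\varepsilon)\omega_k=\varepsilon\omega_{k-1}$. With \eqref{eq:layers} we arrive at
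\begin{align*}
\dot{\mathcal L}\le-\theta\omega_1\rho_1[z_1]-\sum\nolimits_{j=2}^{k-1}\varepsilon\omega_j\rho_j[z_j]-\theta\omega_k\rho_{k-1}[z_k]\le-\theta^4\gamma\,\mathcal L.
\end{align*}
Finally, $\omega_k|z|^2\le\mathcal L\le|z|^2$, and $1/\omega_k=\varepsilon^{-2}\theta^{2-k}\le2M/\varepsilon^5$ by \eqref{eq:k}.
\end{proof}

\subsection{Nonlinear friction}

Consider the perturbed system $(x,\dot x+\Phi(x),u)\in\Sys$, where $\Phi:H\to H$ satisfies $\Phi(0)=0$ and, for some $\mu>0$,
\begin{align}\label{eq:coco}
\|\Phi(x)-\Phi(x')\|^2\le\mu\,(\Phi(x)-\Phi(x'),x-x')\qquad\text{for all }x,x'\in H.
\end{align}
An additional friction term in \eqref{eq:pipe} is of this type if it is a nondecreasing, globally Lipschitz function of $q$ that vanishes at zero. We add $-(\Phi(\wh x),N_jw)$ to the right hand side of \eqref{eq:red}. This contributes $-2(\Phi(\wh x),\wh x)\le0$ to \eqref{eq:total}, so the model remains passive. Lemma~\ref{lem:mass} remains valid if the values of $\Phi$ are orthogonal to $o$, which is the case for friction and $o=(1,0)$.

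\begin{lemma}[Nonlinear stability]\label{lem:nonlin}
Let \eqref{eq:coco} and the assumptions of Lemma~\ref{lem:two} hold. Then the difference $z$ of two solutions of the nonlinear cascade with the same input satisfies
\begin{align*}
|z(t)|^2\le3\exp\Big(-\frac{t}{6\tau+4\mu\tau^2}\Big)|z(0)|^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\varphi$ be the difference of the two values of $\Phi(\wh x)$. In place of \eqref{eq:pair} we obtain
\begin{align*}
\dot e_1&\le-\frac1\tau\|z_1\|^2+2\|\varphi\|\,\|z_1\|\le-\frac1{2\tau}\|z_1\|^2+2\tau\|\varphi\|^2,\\
\frac{d}{dt}|z|^2&\le-\frac1\tau\|z_1-z_2\|^2-\frac2\mu\|\varphi\|^2.
\end{align*}
Set $\beta=2\tau+4\mu\tau^2$ and $\mathcal L=4\tau e_1+\beta|z|^2$. The coefficient of $\|\varphi\|^2$ in the resulting bound for $\dot{\mathcal L}$ is $8\tau^2-2\beta/\mu\le0$. Hence $\dot{\mathcal L}\le-|z|^2$ by \eqref{eq:control}. The assertion follows from $\beta|z|^2\le\mathcal L\le(\beta+4\tau)|z|^2\le3\beta|z|^2$.
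\end{proof}

\section{Algorithm for the construction}

The operator $Q$ solves a Lyapunov equation of full size. It is needed only to prove that the following small problem has a solution.

\begin{algorithm}[Cascade with two layers]\label{algo}\mbox{}
\begin{enumerate}
\item Evaluate $F$, $G$, and $C$ on a basis of $\WW$. Form the space $\WW^+=\WW+F\WW+B_0U_0$, which has dimension at most $2n+m$.
\item Find a symmetric operator $K$ on $\WW^+$ and numbers $c$ and $\lambda$, with $\lambda$ close to maximal, such that $0<K<I$ and
\begin{align}\label{eq:lmi}
2(Fw,Kw)-2c\,(Gw)^\top Gw+\lambda\|w\|^2\le0\qquad\text{for all }w\in\WW.
\end{align}
\item Assemble \eqref{eq:red}--\eqref{eq:out} with $k=2$, $K_1=K$, and the representation \eqref{eq:aK}.
\end{enumerate}
\end{algorithm}

The constraints in the second step are linear matrix inequalities in $(K,c,\lambda)$. For a Krylov space of the network problem we have $F\WW\subset\WW$, so that $K$ is an $n\times n$ matrix.

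\begin{lemma}[Feasibility]\label{lem:sdp}
The constraints in Algorithm~\ref{algo} can be satisfied for every $\lambda\in(0,1/\tau_*)$. Every feasible point with $\lambda>0$ yields a cascade that satisfies \eqref{eq:two} with $\tau=1/\lambda$.
\end{lemma}
\begin{proof}
For the representation \eqref{eq:aK}, the inequality \eqref{eq:lmi} says that $\rho_K[w]\ge\lambda\|w\|^2$. This representation depends only on the compression of $K$ to $\WW^+$. Hence the compression of the operator $K_1$ from Lemma~\ref{lem:K} is feasible. Conversely, we extend a feasible $K$ by $\frac12I$ on the orthogonal complement of $\WW^+$ and apply Lemma~\ref{lem:two}.
\end{proof}

\subsection*{Summary}

We can now state the main results.

\begin{theorem}\label{thm:main}
Let {\rm(S1)--(S3)} hold, let $\WW\subset Z$ be any subspace of dimension $n$, and let $\tau>\tau_*$. Then Algorithm~\ref{algo} is feasible with $\lambda=1/\tau$. The resulting model has order $2n$ and the following properties.
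\begin{enumerate}
\item[\rm(i)] It is port-Hamiltonian, and the embedding $\iota$ of $\WW$ preserves energy and output.
\item[\rm(ii)] It satisfies the conservation law \eqref{eq:mass} for every lossless equilibrium $o\in\WW$.
\item[\rm(iii)] It has a unique steady state for every constant input. It matches the first $L$ moments at every point $s_0\ge0$ and in every direction for which $r_0,\dots,r_{L-1}\in\WW$.
\item[\rm(iv)] Its mean lifetime is at most $4\tau$, and for $u\equiv0$,
\begin{align*}
\wh E(t)\le2e^{-(t-s)/(4\tau)}\wh E(s),\qquad t\ge s.
\end{align*}
\item[\rm(v)] For $x$, $z$, and $\eta$ as in Lemma~\ref{lem:approx}{\rm(iii)},
\begin{align*}
\sup_{t\ge0}\|x-\wh x\|\le3\sup_{t\ge0}\|\eta\|+12\,\tau\sup_{t\ge0}\|\dot\eta-A\eta\|.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility and (iv) follow from Lemma~\ref{lem:sdp}. Assertions (i) and (ii) follow from Lemmas~\ref{lem:energy}--\ref{lem:mass}. Assertions (iii) and (v) follow from Lemma~\ref{lem:approx} with $\wh M=2$ and $\wh\gamma=1/(4\tau)$.
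\end{proof}

\begin{theorem}\label{thm:rate}
Let {\rm(S1)--(S2)} hold, and let $\|T(t)\|^2\le Me^{-\gamma t}$ with $M\ge1$ and $\gamma>0$. Let $\WW\subset Z$ be any subspace of dimension $n$, and let $0<\varepsilon\le\frac12$. Then there is a cascade of order at most $n\big(3+\varepsilon^{-1}\log(M/\varepsilon^3)\big)$ that has the properties {\rm(i)--(iii)} of Theorem~\ref{thm:main} and, for $u\equiv0$, satisfies
\begin{align*}
\wh E(t)\le2\varepsilon^{-5}M\,e^{-(1-\varepsilon)^4\gamma(t-s)}\wh E(s),\qquad t\ge s.
\end{align*}
\end{theorem}
\begin{proof}
Take the cascade of Lemma~\ref{lem:many} and apply Lemmas~\ref{lem:energy}--\ref{lem:approx}.
\end{proof}

\section*{Part II: Examples and lower bounds}

\section{Comparison of reduced models}

In all examples we use \eqref{eq:pipe} with $a^e=b^e=1$ and zero input.

\subsection{Localized friction}

In function space form, the compatibility conditions of \cite{EKLMM} for a single pipe read $1\in P_H$, $\partial_\xi Q_H=P_H$, and $1\in Q_H$. Here $P_H$ and $Q_H$ are the trial spaces for pressure and flux. These conditions are not sufficient once the friction vanishes on an interval.

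Consider the pipe $(0,1)$ with ports at both ends, and let $d\ge0$ be smooth, nonzero, and supported in $(0,\frac12)$. The full system is exponentially stable \cite{RT}. Choose a smooth function $\psi\ne0$ with support in $(\frac12,1)$ and $\int\psi\,d\xi=\int\xi\psi\,d\xi=0$. The spaces
\begin{align*}
P_H=\operatorname{span}\{1,\psi'\},\qquad Q_H=\operatorname{span}\{1,\xi,\psi\}
\end{align*}
are compatible. The Galerkin equations are
\begin{align*}
(\partial_tp+\partial_\xi q,\tilde p)_{L^2}=0,\qquad(\partial_tq+dq,\tilde q)_{L^2}-(p,\partial_\xi\tilde q)_{L^2}=0
\end{align*}
for all $\tilde p\in P_H$ and $\tilde q\in Q_H$. With $\omega=\|\psi'\|_{L^2}/\|\psi\|_{L^2}$, they have the undamped solution $p=\cos(\omega t)\psi'$, $q=\omega\sin(\omega t)\psi$.

\subsection{Boundary damping}\label{sec:abs}

Next consider the \emph{absorbing pipe} $(0,\ell)$ with $d=0$, $p(0)=0$, and $p(\ell)=q(\ell)$. The wave $p+q$ travels to the right and leaves the pipe. The wave $p-q$ travels to the left and is reflected without loss. Hence $T(t)=0$ for $t\ge2\ell$, and $Q$ multiplies the two waves by their exit times $\ell-\xi$ and $\ell+\xi$. Thus
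\begin{align*}
Q(p,q)=(\ell p-\xi q,\ \ell q-\xi p),\qquad\tau_*=2\ell.
\end{align*}
Since $Q$ is local, Lemma~\ref{lem:K} turns any finite element space in $D(A)$, on any mesh, into a sparse and uniformly stable scheme. In contrast, no fixed linear rule for enlarging the trial space makes Galerkin projection stable here.

\begin{lemma}[Failure of linear enrichment]\label{lem:fail}
For the absorbing pipe, let $\VV_0\subset D(A)$ be finite dimensional and let $L_1=I,L_2,\dots,L_k$ be linear maps of $D(A)$ into itself. For every $n\ge1$ there is a subspace $\WW\subset D(A)$ of dimension $n$ such that the Galerkin model on $\VV=\VV_0+L_1\WW+\dots+L_k\WW$ has a nonzero solution with constant energy.
\end{lemma}
\begin{proof}
For $v=(p,q)\in D(A)$ we have $(Av,v)=-q(\ell)^2$. Consider those $w\in D(A)$ for which each $v=L_iw$ satisfies $q(\ell)=0$, $v\perp\VV_0$, and $Av\perp\VV_0$. They form a subspace of finite codimension, and we choose $\WW$ inside it. Then $\VV_1=\sum_iL_i\WW$ is nonzero, and $\VV$ is the orthogonal sum of $\VV_0$ and $\VV_1$. The Galerkin operator maps $\VV_1$ into itself and is skew-symmetric there.
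\end{proof}

\subsection{Optimality of the order}

Let $\WW\subset D(A)$. We say that a dissipative operator $\wh A$ on a Euclidean space of dimension $\nu$ \emph{extends the Galerkin model on $\WW$} if there is an isometric embedding $\iota$ of $\WW$ into that space with
\begin{align}\label{eq:ext}
\langle\wh A\iota x,\iota w\rangle=(Ax,w),\qquad|\wh A\iota x|\le\|Ax\|\qquad\text{for all }x,w\in\WW.
\end{align}
Every Galerkin projection onto a larger subspace of $D(A)$ has this property. By Lemma~\ref{lem:cons}, so does every cascade.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $M>1$, and $\gamma>0$. There are a system satisfying {\rm(S1)--(S3)} with $\|T(t)\|^2\le Me^{-\gamma t}$ and a subspace $\WW\subset D(A)$ of dimension $n$ such that the following holds for every model of order $\nu$ that extends the Galerkin model on $\WW$.
\begin{enumerate}
\item[\rm(i)] If the model is asymptotically stable, then $\nu\ge2n$.
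\item[\rm(ii)] If it satisfies \eqref{eq:decay} with a rate $\wh\gamma>0$ and any constant $\wh M$, then $\displaystyle\nu\ge\frac{\wh\gamma}{16\pi\gamma}\,n\log M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n$ separate absorbing pipes of length $\ell=(\log M)/(2\gamma)$. The operators $T(t)$ are contractions and vanish for $t\ge2\ell$, so $\|T(t)\|^2\le Me^{-\gamma t}$. Let $\WW$ be spanned by the $n$ states that equal $(\sin(\pi\xi/\ell),0)$ on one pipe and vanish on the others. With $\delta=\pi/\ell$ we have
\begin{align*}
(Ax,w)=0,\qquad\|Aw\|=\delta\|w\|\qquad\text{for all }x,w\in\WW.
\end{align*}

(i) The operator $\wh A$ is injective. By \eqref{eq:ext} it maps $\iota\WW$ into its orthogonal complement. Hence $\nu-n\ge n$.

(ii) Let $s=2\delta$ and $S=(s-\wh A)^{-1}$. Since $\wh A$ is dissipative, $S$ has norm at most $1/s$, and $\langle Sv,v\rangle\ge0$ for all $v$. For a unit vector $v\in\iota\WW$, the identity $sSv=v+S\wh Av$ and \eqref{eq:ext} give
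\begin{align*}
\langle Sv,v\rangle\ge\frac1s-\frac{\delta}{s^2}=\frac1{4\delta}.
\end{align*}
Thus $\operatorname{tr}S\ge n/(4\delta)$. On the other hand, all eigenvalues of $\wh A$ have real part at most $-\wh\gamma/2$, so $\operatorname{tr}S\le2\nu/\wh\gamma$. We conclude that $\nu\ge n\wh\gamma/(8\delta)$, which is the assertion.
\end{proof}

\section{Discussion}

For the systems considered here, uniform exponential stability of a structure-preserving reduced model requires no analysis of the particular problem beyond the stability of the full system. Doubling the order is always sufficient to keep the mean lifetime up to a factor arbitrarily close to four. A factor of order $1+\log M$ is sufficient to keep a fixed fraction of the decay rate. By Theorem~\ref{thm:lower}, neither factor can be avoided in general by models that extend the Galerkin model.

The cascade gives up some features of the method in \cite{EKLMM}. It does not keep the block form in pressure and flux. We have shown that it matches $L$ moments for $L$ Krylov steps, whereas the split projection of \cite{EKLMM} matches $2L$ at about the same order. If the construction is applied to a finite element model instead of the differential equation, then $\tau_*$ is the mean lifetime of that model. Lemma~\ref{lem:nonlin} requires a stable linear part and does not cover untruncated quadratic friction. We do not claim that the constant four or the dependence on $\varepsilon$ is optimal. Finally, Lemma~\ref{lem:fail} leaves open whether an enlargement that depends nonlinearly on $\WW$ can achieve similar bounds by Galerkin projection in the original state space.

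\end{document}
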